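# On the Convexity of the Bethe Free Energy: Two Criteria from One 2×2 Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe free energy of a binary pairwise model can be reduced to a function of the singleton marginals, whose domain is called the Bethe box. Leisenberger, Knoll, and Pernkopf (2024) gave two sufficient conditions for its convexity, one node-specific and one edge-specific, each with its own long computation. We derive both from a single $2\times2$ determinant, which is estimated by the Cauchy–Schwarz inequality. The proof is self-contained and involves no radical equations, zeta functions, or eigenvalues. It shows that the polynomials in the node-specific criterion need only be tested at one point. We also correct the hypothesis of the edge-specific criterion at nodes of degree two.

## 1 Introduction

Computing marginals and partition functions of graphical models is NP-hard in general. The Bethe approximation replaces this task by the minimization of a free energy whose stationary points are the fixed points of loopy belief propagation (Yedidia et al., 2005). This free energy can have several minima, so it is useful to know when it is convex.

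Leisenberger, Knoll, and Pernkopf (2024), abbreviated LKP below, study convexity on the Bethe box, a submanifold that contains every stationary point. They have two main theorems. The first characterizes diagonal dominance of the Bethe Hessian by the positivity of one polynomial per node, and deduces convexity. The second deduces convexity from one closed-form temperature bound per edge.

In this work, we prove the two theorems together. Each edge contributes the inverse of a covariance matrix to the Hessian, and the associated correlation is at most $t_{ij}=\tanh(\beta|J_{ij}|)$ in absolute value. Each node contributes a diagonal term, which we share among its edges with weights $s_{ij}$. One determinant shows that an edge can absorb its two shares if

$$t_{ij}^2(1-s_{ij})(1-s_{ji})<s_{ij}s_{ji}.$$

The first criterion follows by taking $s_{ij}=t_{ij}/(1+t_{ij}^2)$, and the second by taking $s_{ij}=1/d_i$, where $d_i$ is the degree of $i$. The exact characterization of diagonal dominance is then no longer needed for convexity. Since it is part of the first theorem, we give a short proof of it too.

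One correction is necessary. As printed, the second theorem places no condition on an edge that joins a node of degree two to a node of higher degree. In that form it is false (Sec. 3.4). We prove it with the same temperature bound imposed on these edges as well.

Sec. 2 fixes the notation and reviews earlier proofs. Sec. 3 derives the two criteria and discusses their consequences, and Sec. 4 concludes. The lemmas are proved in the appendices.

## 2 Background

This section covers conventions on matrices (Sec. 2.1), the model (Sec. 2.2), the Bethe box (Sec. 2.3), and the literature (Sec. 2.4).

### 2.1 Mathematical Preliminaries

A symmetric $2\times2$ matrix is positive definite if its upper left entry and its determinant are positive. Following LKP, we call a smooth function on an open convex set *strictly convex* if its Hessian is positive definite everywhere.

### 2.2 Model Specification

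Let $\mathbf G=(\mathbf X,\mathbf E)$ be a finite simple graph on $N$ nodes, with neighborhoods $\mathcal N(i)$ and degrees $d_i$. The model on $\{+1,-1\}^N$ is

$$p(\mathbf x)\propto\exp\Big(\beta\sum_{(i,j)\in\mathbf E}J_{ij}x_ix_j+\beta\sum_{i\in\mathbf X}\theta_ix_i\Big).$$

The inverse temperature $\beta$ is positive, each coupling $J_{ij}$ is positive or negative, and the fields $\theta_i$ are arbitrary. We write

$$t_{ij}=\tanh(\beta|J_{ij}|)\in(0,1),\qquad \alpha_{ij}=e^{4\beta|J_{ij}|}-1=\frac{4t_{ij}}{(1-t_{ij})^2}.$$

### 2.3 Bethe Approximation and Bethe Box

Pseudo-marginals are described by one number $q_i\in(0,1)$ per node and one number $\xi_{ij}$ per edge, such that the four entries of the following table are positive. We omit the edge index of these entries.

| | $X_j=+1$ | $X_j=-1$ |
|---|---|---|
| $X_i=+1$ | $a=\xi_{ij}$ | $b=q_i-\xi_{ij}$ |
| $X_i=-1$ | $b'=q_j-\xi_{ij}$ | $a'=1+\xi_{ij}-q_i-q_j$ |

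Up to an affine function of $\mathbf q$, which contains all the fields, the Bethe free energy $\mathcal F_B$ is given by

$$\beta\mathcal F_B=\sum_{(i,j)\in\mathbf E}g_{ij}(q_i,q_j,\xi_{ij})-\sum_{i\in\mathbf X}(d_i-1)\,\varphi(q_i),\tag{1}$$

where $\varphi(q)=q\log q+(1-q)\log(1-q)$ and

$$g_{ij}=a\log a+a'\log a'+b\log b+b'\log b'-4\beta J_{ij}\xi_{ij}.$$

As a function of $\xi_{ij}$, the expression $\partial g_{ij}/\partial\xi_{ij}=\log\frac{aa'}{bb'}-4\beta J_{ij}$ has positive derivative and runs from $-\infty$ to $+\infty$. It therefore has a unique zero $\xi^*_{ij}(q_i,q_j)$, which is smooth by the implicit function theorem. This zero is characterized by

$$aa'=e^{4\beta J_{ij}}\,bb'.\tag{2}$$

The *Bethe box* $\mathbb B$ consists of the pseudo-marginals that satisfy (2) on every edge. It is parameterized by $\mathbf q\in(0,1)^N$. Convexity on $\mathbb B$ refers to the function $\mathbf q\mapsto\mathcal F_B(\mathbf q,\boldsymbol\xi^*(\mathbf q))$, whose Hessian we denote by $\mathbf H_B=(h_{ij})$. We never need to solve (2).

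### 2.4 Related Work

The elimination of $\xi_{ij}$ is due to Welling and Teh (2001), who solved (2) by radicals. Both proofs of LKP work with this solution. The first finds and classifies the stationary points of an algebraic function and computes its boundary limits. The second establishes monotonicity in $\beta$, eliminates the radical at the critical temperature, and analyzes the stationary points of a bivariate quartic.

The closest alternative is the method of Watanabe and Fukumizu (2009, 2011), which gives convexity on the restricted domain under a spectral condition. For our model, this is the condition of Mooij and Kappen (2007) on a weighted non-backtracking matrix. The method expresses the Hessian determinant through a graph zeta function by a multivariable Ihara–Bass formula, compares spectral radii, and follows eigenvalues along a homotopy. To reach the criteria of LKP in this way, one must also bound the spectral radius from their local hypotheses. Watanabe (2026, Sec. 2.1) likewise obtains definiteness from the Ihara–Bass formula and a homotopy. Our proof has none of these steps, and it recovers the spectral condition in a few lines (Corollary 8).

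Three ingredients of our argument are known, although we prove everything we use.

- Lemma 1 is an instance of exponential family duality (Wainwright and Jordan, 2008). It appears in this form in Watanabe (2026), and entry by entry in Weller and Jebara (2013).
- Lemma 2, read as a bound on the correlation, is Lemma 3 of Watanabe and Fukumizu (2009). In statistics, $\tanh(\beta J_{ij})$ is the coefficient of colligation of the table (Yule, 1912), and its comparison with the correlation is classical.
- The decomposition with weights $s_{ij}$ is that of LKP, who analyze it for $s_{ij}=1/d_i$. Allocating node entropies to edges was used earlier by Heskes (2004).

Our contribution is the direct treatment of arbitrary weights, the reduction of both criteria to it, and the short proof of Lemma 4.

## 3 Convexity of the Bethe Free Energy: Theory

We first prove a criterion with free weights (Sec. 3.1). Two choices of weights give the node-specific criterion (Sec. 3.2) and the edge-specific criterion (Sec. 3.3). Sec. 3.4 concerns sharpness and further choices.

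### 3.1 Properties of the Bethe Free Energy

Under the table of an edge $(i,j)$, the indicators of $X_i=+1$ and $X_j=+1$ have the covariance matrix

$$\mathbf C_{ij}=\begin{pmatrix}v_i&c_{ij}\\c_{ij}&v_j\end{pmatrix},\qquad v_i=q_i(1-q_i),\qquad c_{ij}=\xi_{ij}-q_iq_j.$$

Put $T_{ij}=\det\mathbf C_{ij}=v_iv_j-c_{ij}^2$. Since the entries of the table sum to one,

$$v_i=(a+b)(a'+b'),\qquad v_j=(a+b')(a'+b),\qquad c_{ij}=aa'-bb'.\tag{3}$$

We need two facts, whose short proofs are in Appendix A.

**Lemma 1.** *On $\mathbb B$ we have $T_{ij}>0$, and for all $\mathbf y\in\mathbb R^N$, with $\mathbf y_{ij}=(y_i,y_j)^T$,*

$$\beta\,\mathbf y^T\mathbf H_B\,\mathbf y=\sum_{(i,j)\in\mathbf E}\mathbf y_{ij}^T\mathbf C_{ij}^{-1}\mathbf y_{ij}-\sum_{i\in\mathbf X}(d_i-1)\frac{y_i^2}{v_i}.\tag{4}$$

**Lemma 2.** *On $\mathbb B$ we have $c_{ij}^2\le t_{ij}^2\,v_iv_j$.*

These lemmas give the following criterion.

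**Proposition 3.** *Suppose that every edge carries two positive weights $s_{ij},s_{ji}$ such that, for all nodes and all edges respectively,*

$$\sum_{j\in\mathcal N(i)}s_{ij}\le1\qquad\text{and}\qquad t_{ij}^2(1-s_{ij})(1-s_{ji})<s_{ij}s_{ji}.\tag{5}$$

*Then $\mathcal F_B$ is strictly convex on $\mathbb B$.*

**Proof.** Let $\mathbf M_{ij}=\mathbf C_{ij}^{-1}-\operatorname{diag}\big(\frac{1-s_{ij}}{v_i},\frac{1-s_{ji}}{v_j}\big)$. Its upper left entry is positive, because $v_j/T_{ij}\ge1/v_i$. Its determinant is positive as well, because Lemma 2 and (5) give

$$\det(\mathbf C_{ij}\mathbf M_{ij})=\det\begin{pmatrix}s_{ij}&-(1-s_{ji})\,c_{ij}/v_j\\-(1-s_{ij})\,c_{ij}/v_i&s_{ji}\end{pmatrix}\ge s_{ij}s_{ji}-t_{ij}^2(1-s_{ij})(1-s_{ji})>0.$$

So $\mathbf M_{ij}$ is positive definite. Now (4) reads

$$\beta\,\mathbf y^T\mathbf H_B\,\mathbf y=\sum_{(i,j)\in\mathbf E}\mathbf y_{ij}^T\mathbf M_{ij}\mathbf y_{ij}+\sum_{i\in\mathbf X}\Big(1-\sum_{j\in\mathcal N(i)}s_{ij}\Big)\frac{y_i^2}{v_i}.$$

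All terms are nonnegative. If $y_i\ne0$, then every edge at $i$ contributes a positive term, and if $i$ is isolated, its node term is positive. ∎

### 3.2 Node-Specific Convexity Criterion: Symmetric Weights

The first theorem of LKP concerns the polynomials

$$\Psi_i(m)=-(d_i-1)\prod_{j\in\mathcal N(i)}(1+\alpha_{ij}m)+\sum_{j\in\mathcal N(i)}(1+\alpha_{ij}m^2)\prod_{k\in\mathcal N(i)\setminus j}(1+\alpha_{ik}m).$$

For $m>0$, division by the first product preserves the sign and gives

$$\frac{\Psi_i(m)}{\prod_{j\in\mathcal N(i)}(1+\alpha_{ij}m)}=1-m(1-m)\sum_{j\in\mathcal N(i)}\frac{\alpha_{ij}}{1+\alpha_{ij}m}.\tag{6}$$

As weights we take the terms that are subtracted in (6) at $m=\frac12$:

$$s_{ij}=s_{ji}=\frac{\alpha_{ij}}{4+2\alpha_{ij}}=\frac{t_{ij}}{1+t_{ij}^2}.\tag{7}$$

This choice will settle convexity. The theorem also relates $\Psi_i$ to the margin of diagonal dominance in row $i$,

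$$R_i(\mathbf q)=\beta\Big(h_{ii}-\sum_{j\ne i}|h_{ij}|\Big).$$

For that part alone we use the next lemma, which is proved in Appendix B.

**Lemma 4.** *Fix $q_i$ and let $m=\min(q_i,1-q_i)$. The infimum of $R_i$ over the other coordinates is*

$$\frac1{m(1-m)}-\sum_{j\in\mathcal N(i)}\frac{\alpha_{ij}}{1+\alpha_{ij}m}.\tag{8}$$

We can now prove the first main theorem. LKP assume $\Psi_i>0$ on all of $(0,\frac12]$, so part (a) is stronger than their convexity statement.

**Theorem 5.**

*(a) If $\Psi_i(\frac12)>0$ for every node $i$, then $\mathcal F_B$ is strictly convex on $\mathbb B$.*

*(b) For every node $i$, we have $\inf_{\mathbb B}R_i>0$ if and only if $\Psi_i>0$ on $(0,\frac12]$.*

**Proof.** (a) By (6), the weights (7) sum to less than one at every node. For symmetric weights, the second condition in (5) says that $s_{ij}>t_{ij}/(1+t_{ij})$, and this holds because $t_{ij}^2<t_{ij}$. Hence Proposition 3 applies.

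(b) The expression (8) is continuous on $(0,\frac12]$ and tends to $+\infty$ as $m\to0$, so it attains its infimum. By (6), it has the same sign as $\Psi_i(m)$. ∎

### 3.3 Edge-Specific Convexity Criterion: Uniform Weights

For the second main theorem, each node is shared equally among its edges.

**Theorem 6.** *Suppose that every edge with $(d_i-1)(d_j-1)>1$ satisfies*

$$\beta<\frac1{2|J_{ij}|}\operatorname{arccosh}\Big(1+\frac2{d_id_j-d_i-d_j}\Big).\tag{9}$$

*Then $\mathcal F_B$ is strictly convex on $\mathbb B$.*

**Proof.** Take $s_{ij}=1/d_i$ in Proposition 3. These weights sum to one at every non-isolated node. With $D=(d_i-1)(d_j-1)$, the second condition in (5) becomes

$$D\,t_{ij}^2<1.$$

This is automatic if $D\le1$. If $D>1$, it is equivalent to

$$\cosh(2\beta J_{ij})=\frac{1+t_{ij}^2}{1-t_{ij}^2}<\frac{D+1}{D-1}=1+\frac2{d_id_j-d_i-d_j},$$

which is (9). ∎

### 3.4 Theoretical Discussion

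We begin with the range of edges in Theorem 6. LKP require (9) only when $d_i,d_j>2$. This agrees with our hypothesis except on edges where one degree is two and the other is at least three. Such edges cannot be exempted, as the following example shows.

Let all couplings equal $J>0$ and put $t=\tanh(\beta J)$. At the center $\mathbf q=(\frac12,\dots,\frac12)$, equation (2) holds with $a=a'=\frac{1+t}4$ and $b=b'=\frac{1-t}4$. Thus $v_i=\frac14$ and $c_{ij}=\frac t4$, and (4) becomes

$$\frac\beta4\,\mathbf y^T\mathbf H_B\,\mathbf y=\sum_{(i,j)\in\mathbf E}\frac{y_i^2-2ty_iy_j+y_j^2}{1-t^2}-\sum_{i\in\mathbf X}(d_i-1)y_i^2.\tag{10}$$

On the complete bipartite graph $K_{2,3}$, the printed hypothesis is vacuous. Set $y_i=1+t^2$ on the two nodes of degree three and $y_i=2t$ on the other three nodes. Then (10) equals

$$6(1+3t^2)-4(1+t^2)^2-12t^2=2(1+t^2)(1-2t^2).$$

So $\mathcal F_B$ is not convex when $2t^2>1$. Theorem 6 gives convexity when $2t^2<1$, and its threshold is therefore exact on this model.

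Other weights in Proposition 3 give further criteria. The choice $s_{ij}=(1+\varepsilon)\,t_{ij}/(1+t_{ij})$, with $\varepsilon>0$ small, improves Theorem 5(a).

**Corollary 7.** *If $\sum_{j\in\mathcal N(i)}t_{ij}/(1+t_{ij})<1$ for every node $i$, then $\mathcal F_B$ is strictly convex on $\mathbb B$.*

On a $d$-regular graph with equal couplings and $d\ge3$, this condition reads $t<1/(d-1)$. The diagonal dominance threshold computed by LKP is $t<1/d$. For $J>0$ the larger threshold is exact, since (10) equals $N(1-(d-1)t)/(1+t)$ at $\mathbf y=(1,\dots,1)^T$.

Finally, we recover the spectral criterion mentioned in Sec. 2.4. Let $\mathbf A$ act on vectors indexed by directed edges through

$$(\mathbf Au)_{i\to j}=\sum_{k\in\mathcal N(i)\setminus j}t_{ik}\,u_{k\to i}.$$

**Corollary 8** (cf. Watanabe and Fukumizu, 2009, 2011). *If the spectral radius of $\mathbf A$ is less than one, then $\mathcal F_B$ is strictly convex on $\mathbb B$.*

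Appendix C gives the weights that prove this. In particular, Proposition 3 covers every binary pairwise model that satisfies this spectral condition.

## 4 Conclusion

Both convexity criteria of LKP follow from one inequality for $2\times2$ matrices, and they differ only in how each node is shared among its edges. Symmetric weights give the node-specific criterion under a weaker hypothesis. Uniform weights give the edge-specific criterion and show on which edges it must be checked.

## Appendix A. Proofs of Sec. 3.1

**Proof of Lemma 1.** Fix an edge and let $f(q_i,q_j)=g_{ij}(q_i,q_j,\xi_{ij}^*(q_i,q_j))$. Since $\partial g_{ij}/\partial\xi_{ij}$ vanishes at $\xi^*_{ij}$,

$$\nabla f=\big(\log(b/a'),\ \log(b'/a')\big)=:(\lambda,\mu).$$

By (2), the table is recovered from $(\lambda,\mu)$ as

$$(a',b,b',a)=\frac1Z\big(1,\ e^\lambda,\ e^\mu,\ e^{\lambda+\mu+4\beta J_{ij}}\big),$$

where $Z=Z(\lambda,\mu)$ is the sum of the four numerators. Differentiating $\log Z$ gives the means and covariances of the two indicators, that is, $\nabla\log Z=(q_i,q_j)$ and $\nabla^2\log Z=\mathbf C_{ij}$. So $(\nabla\log Z)\circ\nabla f$ is the identity, and the chain rule yields $\mathbf C_{ij}\nabla^2f=\mathbf I$. In particular, the covariance matrix $\mathbf C_{ij}$ is invertible, so $T_{ij}>0$. Since $\varphi''(q_i)=1/v_i$, equation (4) follows from (1). ∎

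**Proof of Lemma 2.** By (3) and the Cauchy–Schwarz inequality, both $v_i$ and $v_j$ are at least $(\sqrt{aa'}+\sqrt{bb'})^2$. Hence, using (2),

$$\frac{|c_{ij}|}{\sqrt{v_iv_j}}\le\frac{|aa'-bb'|}{(\sqrt{aa'}+\sqrt{bb'})^2}=\frac{|\sqrt{aa'}-\sqrt{bb'}|}{\sqrt{aa'}+\sqrt{bb'}}=\frac{|e^{2\beta J_{ij}}-1|}{e^{2\beta J_{ij}}+1}=t_{ij}.\qquad∎$$

## Appendix B. Proofs of Sec. 3.2

**Proof of Lemma 4.** By Lemma 1,

$$R_i=-\frac{d_i-1}{v_i}+\sum_{j\in\mathcal N(i)}\frac{v_j-|c_{ij}|}{T_{ij}}=\frac1{v_i}-\sum_{j\in\mathcal N(i)}\ell_j,\qquad\text{where}\quad\ell_j=\frac{|c_{ij}|}{T_{ij}}\Big(1-\frac{|c_{ij}|}{v_i}\Big).$$

Here $v_i=m(1-m)$, and for fixed $q_i$ the term $\ell_j$ depends only on $q_j$. Dropping edge indices, we must therefore show that $\sup_{q_j}\ell_j=\alpha/(1+\alpha m)$.

Exchanging the columns of the table replaces $(J,q_j,c)$ by $(-J,1-q_j,-c)$ and preserves $\ell_j$. So we may assume $J>0$. Then $aa'=(1+\alpha)bb'$ and $c=\alpha bb'>0$. Expanding $v_iv_j-c^2$ by (3) gives

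$$T=(a+a'+b+b')\big[bb'(a+a')+aa'(b+b')\big]=bb'\big(1+\alpha(b+b')\big).$$

Moreover, $c=(q_i-b)(1-q_i-b')-bb'=v_i-(1-q_i)b-q_ib'$. Consequently

$$\ell_j=\frac{\alpha w}{1+\alpha(b+b')},\qquad\text{where}\quad w=1-\frac c{v_i}=\frac b{q_i}+\frac{b'}{1-q_i}.$$

The first expression for $w$ shows that $w\le1$, and the second shows that $mw\le b+b'$. Thus $w(1+\alpha m)\le1+\alpha(b+b')$, which means $\ell_j\le\alpha/(1+\alpha m)$.

It remains to see that this bound is approached. The pair $(b,b')$ tends to $(q_i,0)$ as $q_j\to0$, and to $(0,1-q_i)$ as $q_j\to1$. In both limits $w\to1$, and in at least one of them $b+b'\to m$. ∎

## Appendix C. Proofs of Sec. 3.4

**Proof of Corollary 8.** The series $u=\sum_{n\ge0}\mathbf A^n\mathbf 1$ converges to a positive vector with $\mathbf Au=u-\mathbf 1$. At every non-isolated node put

$$z_i=\sum_{k\in\mathcal N(i)}t_{ik}u_{k\to i},\qquad s_{ij}=\frac{t_{ij}u_{j\to i}}{z_i}.$$

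Then $\sum_js_{ij}=1$ and $0\le1-s_{ij}=(\mathbf Au)_{i\to j}/z_i<u_{i\to j}/z_i$. Therefore

$$t_{ij}^2(1-s_{ij})(1-s_{ji})<\frac{t_{ij}^2\,u_{i\to j}u_{j\to i}}{z_iz_j}=s_{ij}s_{ji},$$

and Proposition 3 applies. ∎
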